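# ON THE COMPLEXITY OF ENTROPY POTENTIAL REDUCTION AND OF REPARAMETRIZED NEWTON DIRECTIONS IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which reparametrizations $f$ of the central path equations give Newton directions that solve linear programming problems in polynomially many steps from every strictly feasible starting pair. We give an explicit necessary and sufficient condition, assuming that $f'$ is positive and continuous and varies by a bounded factor on the intervals $[t,2t]$. Let $\tau$ be the ratio of the largest to the smallest initial complementary product. If the condition holds, $O(n\ln(2\tau)+\sqrt n\ln(1/\epsilon))$ steps reduce the duality gap by a factor $\epsilon$. If it fails, some problems with $n=O(\ln^2\tau)$ need $\tau^{\Omega(1)}$ feasible steps to halve the gap, for all choices of targets and step lengths. Among the powers, the threshold is exactly the square root. The logarithm, which yields the entropy direction of Tunçel and Todd, lies on the bad side. We also show that steepest descent with exact line searches on their entropy potential function can take $2^{\Omega(\sqrt n)}$ iterations even from a point on the central path. Inside their neighborhood, the entropy direction can need $\Omega(n/\ln n)$ steps to halve the gap.

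**Keywords:** linear programming, interior-point algorithms, entropy, potential function, reparametrization, lower bounds.

**AMS Classification:** 90C05, 90C51, 90C60

## 1 Introduction

The equations $x_js_j=\nu$ of the central path can be rewritten in many equivalent ways, and Newton's method gives a different direction for each. Tunçel and Todd [18] came to this observation through the primal-dual entropy

$$\sum_{j=1}^n x_js_j\ln(x_js_j),$$

whose Hessian has the symmetric primal-dual scalings as its diagonal blocks. They built a potential function from it and showed that its steepest-descent direction is a Newton direction for $\ln(x_js_j)=\ln\nu$. They proved a bound of $O(n)$ iterations per halving of the gap when the iterates are confined to a wide neighborhood of the central path. They suspected that some such confinement is necessary. They also raised the question of which reparametrizations are desirable, and pointed to the square root on heuristic grounds.

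Reparametrizations have since been studied widely, following Darvay [3], as algebraically equivalent transformations. Haddou, Migot and Omer [5] and Illés, Rigó and Török [6] give classes of functions that yield polynomial algorithms near the central path. The self-regular directions of Peng, Roos and Terlaky [16] are closely related, and Karimi, Luo and Tunçel [9] develop the entropy directions further. These works give sufficient conditions for polynomiality. We know of no earlier necessary condition.

Near the path no such condition can appear, because all smooth reparametrizations agree there to first order. The classical direction has a stronger property. It is polynomial from every strictly feasible pair, and poor initial centrality enters the bound only through its logarithm (Kojima, Mizuno and Yoshise [10]).

In this paper we determine which reparametrizations share that property, among those satisfying a doubling condition on the derivative (Theorem 4.1). The worst-case cost of poor centrality is either logarithmic or at least a power, with nothing in between. The power $t^a$ has the property if and only if $a\ge1/2$. Varying the exponent from step to step does not help while it stays below some $a_0<1/2$ (Theorem 4.2).

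We also confirm the suspicion of Tunçel and Todd. Starting on the central path, one exact line search on their potential function can reach a point from which every sequence of entropy steps is superpolynomially slow (Theorem 3.1). With their neighborhood in place, the factor $n$ in their bound is optimal up to a logarithm (Theorem 3.2).

The closest earlier result in spirit is that of Megiddo and Shub [12], who showed that primal affine-scaling trajectories started near the boundary can shadow a Klee–Minty path. Our bounds concern discrete primal-dual steps of arbitrary length. Todd and Ye [17], Deza, Nematollahi and Terlaky [4], and Mut and Terlaky [14] prove lower bounds that are polynomial in $n$ for logarithmic-barrier methods. The exponential bound of Allamigeon, Benchimol, Gaubert and Joswig [1] uses data of exponential length, whereas our data have polynomial length. Our problems rest on a short polyhedral description of a parabola by repeated folding. That idea is due to Ben-Tal and Nemirovski [2] for the circle, and the version for the parabola is the sawtooth expansion used by Yarotsky [19].

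## 2 Development of the Directions and the Hard Problems

We consider the pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ has full row rank and $n$ columns. The equations confine $x$ and $s$ to two affine spaces whose direction spaces are orthogonal complements. Any two such affine spaces arise in this way, and we specify problems by giving them.

We write $e$ for the vector of ones, $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, and

$$w_j:=x_js_j,\qquad \mu:=x^Ts/n,\qquad \tau:=w_{\max}/w_{\min}.$$

If a strictly feasible pair exists, then every positive vector $w$ is attained by such a pair (see Megiddo [11]).

At a strictly feasible pair, each $r\in\mathbb R^n$ determines a unique direction through

$$A\,dx=0,\qquad A^Tdy+ds=0,\qquad S\,dx+X\,ds=r. \tag{1}$$

A *step* moves to a strictly feasible pair $(x(\alpha),s(\alpha)):=(x+\alpha\,dx,\ s+\alpha\,ds)$ with $\alpha>0$. The vectors $X^{-1/2}S^{1/2}dx$ and $X^{1/2}S^{-1/2}ds$ are orthogonal, and their sum has components $r_j/\sqrt{w_j}$. Therefore

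$$w_j(\alpha)=w_j+\alpha r_j+\alpha^2dx_jds_j,\qquad \sum_j|dx_jds_j|\le\frac12\sum_j\frac{r_j^2}{w_j}. \tag{2}$$

Whenever $(x(\alpha),s(\alpha))$ is feasible, we also have

$$x_j(\alpha)s_j+x_js_j(\alpha)=2w_j+\alpha r_j,\qquad \sqrt{w_j(\alpha)}\le\sqrt{w_j}+\frac{\alpha r_j}{2\sqrt{w_j}}. \tag{3}$$

The inequality follows from the identity and the arithmetic-geometric mean inequality.

The potential functions of [18] are

$$\phi(x,s;\rho):=\rho\ln\mu+n\delta,\qquad \delta:=\sum_j\frac{w_j}{n\mu}\ln\frac{w_j}{\mu},$$

and the main one is $\psi:=\phi(\cdot,\cdot\,;n)$. We have $\partial\phi/\partial w_j=(\rho/n+\ln(w_j/\mu)-\delta)/\mu$. So the projected steepest-descent direction in the symmetric scaling is a positive multiple of the solution of (1) with

$$r_j=w_j\left[-1+\eta\left(\delta-\ln\frac{w_j}{\mu}\right)\right] \tag{4}$$

and $\eta=n/\rho$. As in [9], we allow any $\eta\ge0$, and we call these *entropy directions*. A step along any of them multiplies the gap by $1-\alpha$.

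All our lower bounds use the following structure. Fix an integer $d\ge7$ and put $\beta:=2^{1-d}$. The *rungs* are the odd multiples of $2^{-d}$ in $(-1,1)$, so consecutive rungs are $\beta$ apart.

**Definition 2.1** *A ladder in a primal-dual pair consists of an index set $J$ and affine functions $\xi(x)$ and $\zeta(s)$ with two properties.*

*(a) For all feasible $x,x',s,s'$,*

$$(x-x')_J^T(s-s')_J=-(\xi(x)-\xi(x'))(\zeta(s)-\zeta(s')).$$

*(b) For every rung $t$ there is a feasible pair $(x^t,s^t)$ with $\xi(x^t)=\zeta(s^t)=t$ and $(x^t_J)^Ts^t_J=0$.*

To build one, take free parameters $\xi_0,\dots,\xi_d$ and $\zeta_0,\dots,\zeta_{d-1}$, and put $\zeta_d:=0$. Let $J$ index the $2d$ pairs of variables

$$x_i^\pm=\tfrac12(\xi_i+2^{-i}\pm\xi_{i-1}),\qquad s_i^\pm=\zeta_i+2^{-i}\mp\zeta_{i-1}\qquad(1\le i\le d). \tag{5}$$

Add a nonempty index set $I$, called the *port*, whose variables are subject only to

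$$x_j=h+q\xi_0\quad(j\in I),\qquad \sum_{j\in I}s_j=h'+\zeta_0/q. \tag{6}$$

Here $q>0$, $h\ge q$ and $h'\ge1/q$ are constants.

**Lemma 2.1** *Equations (5)–(6) define a strictly feasible primal-dual pair, and $(J,\xi_0,\zeta_0)$ is a ladder in it.*

**Proof.** For increments within the two affine spaces,

$$\Delta x_i^+\Delta s_i^++\Delta x_i^-\Delta s_i^-=\Delta\xi_i\Delta\zeta_i-\Delta\xi_{i-1}\Delta\zeta_{i-1}.$$

Summing over $i$ gives property (a). The port contributes $\Delta\xi_0\Delta\zeta_0$, so the direction spaces are orthogonal. Their dimensions are $d+1$ and $d+|I|-1$, so they are complementary. Setting all parameters to zero, with equal $s_j$ on $I$, gives a strictly feasible pair.

On $[-1,1]$ define $\omega_0(t):=t$ and $\omega_i(t):=|\omega_{i-1}(t)|-2^{-i}$. By induction, for $i\ge1$ the function $\omega_i$ is a triangular wave with slopes $\pm1$. It takes its extreme values $\pm2^{-i}$ at the multiples of $2^{1-i}$. In particular, the zeros of $\omega_d$ are the rungs.

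For a rung $t$ we may therefore take $\xi_i=\zeta_i=\omega_i(t)$, with equal $s_j$ on $I$. This gives

$$x_i^\pm=\tfrac12\big(|\omega_{i-1}(t)|\pm\omega_{i-1}(t)\big),\qquad s_i^\pm=|\omega_{i-1}(t)|\mp\omega_{i-1}(t), \tag{7}$$

which proves (b). □

When the products on a ladder are small, $\xi$ and $\zeta$ must be close.

**Lemma 2.2** *Let $(x,s)$ be feasible with $x_J^Ts_J<\beta^2$. If the interval with endpoints $\xi(x)$ and $\zeta(s)$ meets $[-2/3,2/3]$, then $|\xi(x)-\zeta(s)|<3\beta$.*

**Proof.** Otherwise the interval has a subinterval of length $3\beta$ that meets $[-2/3,2/3]$. Its middle third lies in $(-1,1)$ and contains a rung $t$. Then

$$x_J^Ts_J\ge(x-x^t)_J^T(s-s^t)_J=-(\xi(x)-t)(\zeta(s)-t)\ge\beta^2,$$

a contradiction. □

Now suppose a problem has one or more ladders, as happens for a direct sum of the problems above. The *speed* $\sigma$ of a direction is the largest of the rates $|d\xi|$ and $|d\zeta|$ over all the ladders.

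Fix a strictly feasible starting pair at which every ladder has

$$|\xi|\le3/5,\qquad |\zeta|\le3/5,\qquad x_J^Ts_J\le\beta^2/16. \tag{8}$$

We call a pair *trapped* if every ladder has $x_J^Ts_J\le\beta^2/4$, with $\xi$ and $\zeta$ within $1/20$ of their starting values.

**Lemma 2.3** *Let $\theta\ge\beta$, and consider $N\le1/(120\theta)$ steps from the starting pair. Suppose that every step taken from a trapped pair satisfies*

$$r_j\le\theta\sigma\sqrt{w_j/|J|}\qquad\text{for every ladder and all } j\in J. \tag{9}$$

*Then all the iterates are trapped, and every step has $\alpha\sigma<6\beta$.*

**Proof.** We may assume $N\ge1$, so that $\theta\le1/120$. Consider a step from a trapped pair $(x,s)$, and suppose $\alpha\sigma\ge6\beta$. Put $\alpha':=6\beta/\sigma$. The pair $(x',s'):=(x(\alpha'),s(\alpha'))$ is feasible by convexity. By (3), (9) and the Cauchy–Schwarz inequality, every ladder has

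$$(x'_J)^Ts_J+x_J^Ts'_J\le 2x_J^Ts_J+6\beta\theta\,(x_J^Ts_J)^{1/2}\le\beta^2/2+3\theta\beta^2<\beta^2.$$

So Lemma 2.2 applies to each of $(x,s)$, $(x',s)$ and $(x,s')$. It gives $|\xi(x')-\xi(x)|<6\beta$ and $|\zeta(s')-\zeta(s)|<6\beta$ for every ladder. This contradicts $\alpha'\sigma=6\beta$.

Hence $\alpha\sigma<6\beta$. By (3) and (9), the step increases $(x_J^Ts_J)^{1/2}$ by at most $3\beta\theta$. Since $6\beta N\le1/20$ and $3\beta\theta N\le\beta/40$, induction shows that all the iterates are trapped. □

## 3 Complexity Results for the Entropy Potential Function

We first modify a ladder so that the entropy direction at a central point aims exactly at one of its rungs.

**Lemma 3.1** *Let $n\ge378d$. There is a problem with $n$ variables and rational data of size polynomial in $n$ that has the following properties.*

*(a) The indices are partitioned into sets $J$, $I$ and $B$, with $|J|=42d$ and $|I|=336d$. The problem is invariant under permutations of $I$ and of $B$. On $B$, $x_j$ is fixed at $1$ and $s_j$ is not restricted by the equations.*

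*(b) Every feasible $x$ is constant on $I$. For some $t^*\in[1/4,1/2]$, the set $J$ forms a ladder with*

$$\xi(x)=t^*+10\,(x_j-\tfrac34)\quad(j\in I),\qquad \zeta(s)=t^*+\tfrac1{10}\sum_{j\in I}(s_j-\tfrac34).$$

*(c) The pair $(e,e)$ is feasible. There, the solution of (1) with $r=-e$ has $\{dx_j,ds_j\}=\{1,-2\}$ on $J$, $dx_j=ds_j=-1/2$ on $I$, and $(dx_j,ds_j)=(0,-1)$ on $B$.*

**Proof.** Put $b_d:=1$ and $b_i:=1-b_{i+1}/2$ for $i<d$, so that every $b_i$ lies in $[1/2,1]$. Let $t^*:=b_1/2$. By induction $|\omega_{i-1}(t^*)|=b_i2^{-i}$ for $1\le i\le d$. Hence $\omega_d(t^*)=0$, and $t^*$ is a rung.

Take the problem (5)–(6) with

$$|I|=336d,\qquad q=1/10,\qquad h=3/4-t^*/10,\qquad h'=3|I|/4-10t^*.$$

Write $J_0$ for its $2d$ ladder indices and $(x^*,s^*)$ for the pair at the rung $t^*$. Then $x_j^*=s_j^*=3/4$ on $I$.

For $j\in J_0$, exactly one of $x_j^*$ and $s_j^*$ is positive, and it is at most $1$. Rescale that variable so that its value becomes $3/2$, and rescale its partner by the inverse factor. By (7), at any rung the first variable is at most four times its value at $t^*$. Its partner was at most $2$ and has been scaled down. Thus, at every rung, all the variables indexed by $J_0$ now lie in $[0,6]$. Let $L_0$ be the primal direction space after rescaling.

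Add index sets $K'$ and $K''$, each of size $20d$, and put $J:=J_0\cup K'\cup K''$. Extend $(x^*_j,s^*_j)$ by $(0,3/2)$ on $K'$ and by $(3/2,0)$ on $K''$. The vectors $u:=x^*-e$ and $v:=s^*-e$ satisfy

$$u+v=-e/2,\qquad u^Tv=|I|/16-|J|/2=0.$$

Define

$$L:=\mathbb Ru+\{z: z_{I\cup J_0}\in L_0,\ z_{K'}=0,\ v^Tz=0\},$$

$$L':=\mathbb Rv+\{z: z_{I\cup J_0}\in L_0^\perp,\ z_{K''}=0,\ u^Tz=0\}.$$

These spaces are orthogonal. Their dimensions are $\dim L_0+20d$ and $\dim L_0^\perp+20d$, so $L'=L^\perp$.

We use the affine spaces $x^*+L$ and $s^*+L'$. Both contain $e$, and the direction at $(e,e)$ for $r=-e$ is $(2u,2v)$. All vectors of $L$ are constant on $I$, so $\Delta x_I^T\Delta s_I=\Delta\xi\Delta\zeta$. Orthogonality then gives property (a) of a ladder.

For property (b), extend $x^t$ by zero on $K'$ and by $3/2+\lambda$ on $K''$, choosing $\lambda$ so that $v^T(x^t-x^*)=0$. Since $|t-t^*|\le3/2$,

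$$20d\,|\lambda|\le 2d\cdot6+336d\cdot\tfrac14\cdot\tfrac3{20}<30d.$$

So the extension is feasible. Likewise extend $s^t$ by zero on $K''$ and by $3/2+\lambda'$ on $K'$, with $u^T(s^t-s^*)=0$. Here $20d\,|\lambda'|\le12d+15/4<30d$. The extended pair is feasible and complementary on $J$.

Finally, append the variables of $B$ as a direct summand. All the spaces involved are defined by rational data of polynomial size. □

**Lemma 3.2** *In this problem, let $\rho\ge1000d^2$ with $d$ sufficiently large. Along the entropy direction from $(e,e)$, the function $\phi(\cdot,\cdot\,;\rho)$ has a strictly feasible minimizer. Every stationary point on this segment satisfies (8), has $\xi$ and $\zeta$ within $1/20$ of $t^*$, and has gap in $[n/2,\ 0.501n]$.*

**Proof.** At $(e,e)$, formula (4) gives $r=-e$ for every $\eta$. By Lemma 3.1(c), the boundary is reached at $\alpha=1/2$. Put $\chi:=\alpha^2/(1-\alpha)$. The ratio $w_j(\alpha)/\mu(\alpha)$ equals $t_J:=1-2\chi$ on $J$, equals $t_I:=1+\chi/4$ on $I$, and equals $1$ on $B$. Hence

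$$\frac{d\phi}{d\alpha}=-\frac{\rho}{1-\alpha}+84d\,\chi'(\alpha)\ln\frac{t_I}{t_J}.$$

This is negative at $0$ and tends to $+\infty$ at $1/2$, so a minimizer exists in between.

Since $0\le\chi'\le3$ and $t_I\le9/8$, every stationary point has

$$1-2\alpha\le t_J\le\tfrac98\exp\left(-\frac{\rho}{252d}\right)\le2\exp(-3d).$$

At such a point $x_J^Ts_J\le42d\,t_J$, and the gap is $(1-\alpha)n$. Also $\xi-t^*=2.5(1-2\alpha)$ and $\zeta-t^*=8.4d(1-2\alpha)$. The claims follow for large $d$. □

**Theorem 3.1** *Let $d$ be sufficiently large, $n\ge10^4d$ and $\rho\ge1000d^2$. In the problem of Lemma 3.1, start at the central pair $(e,e)$, whose gap is $n$. Take one steepest-descent step with an exact line search on $\phi(\cdot,\cdot\,;\rho)$. Then more than*

$$\frac{2^d}{12000\,d^{3/2}}$$

*further steps along entropy directions are needed to bring the gap below $n/4$, however $\eta\ge0$ and the step length are chosen at each step. In particular, steepest descent on $\psi$ with exact line searches can require $2^{\Omega(\sqrt n)}$ iterations.*

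**Proof.** We use the pair produced by the line search as the starting pair of Lemma 2.3, and set $\theta:=50d^{3/2}\beta$. Suppose that the gap first falls below $n/4$ after $N\le1/(120\theta)$ further steps. We verify (9) for each of these steps that starts from a trapped pair.

By symmetry, the iterates and directions are constant on $I$ and on $B$. Write $w_I$ and $w_B$ for the common products. Both $\xi$ and $\zeta$ are within $1/10$ of $t^*$, which gives $0.55\le w_I\le0.58$. The gap lies in $[n/4,\ 0.501n]$. So $w_B\le0.521$, and $B$ carries at least nine tenths of the gap. Thus $w_I$ is the largest product, and

$$\ln\frac{w_I}\mu-\delta=\sum_j\frac{w_j}{n\mu}\ln\frac{w_I}{w_j}\ge0.9\ln\frac{0.55}{0.521}\ge\frac1{25}. \tag{10}$$

For $j\in I$, (4) now gives $|r_j|\ge(1+\eta)/50$. On the other hand, $|r_j|\le|dx_j|+|ds_j|\le\sigma/5$. Therefore

$$\sigma\ge(1+\eta)/10. \tag{11}$$

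For $j\in J$ we have $w_j\le4^{-d}$. The function $\sqrt w\ln(1/w)$ is increasing on this range. So (4), (10) and (11) yield

$$r_j\le\eta\,w_j\ln(1/w_j)\le7d\beta\sigma\sqrt{w_j}.$$

Since $7\sqrt{42}<50$, condition (9) holds.

By Lemma 2.3 and (11), every step has $\alpha<60\beta$. The step lengths therefore sum to at most $1/100$. The gap is still at least $0.99\,n/2$, a contradiction.

For the last assertion, take $\rho=n$ and $d=\lfloor\sqrt{n/1000}\rfloor$. □

Tunçel and Todd [18, Theorem 3.1] take $\eta=1$ and keep the iterates in the neighborhood

$$-1\le\ln(w_j/\mu)\le2\qquad\text{for all } j. \tag{12}$$

They show that $O(n)$ steps then halve the gap. A ladder shows that no step rule does much better in this neighborhood.

**Theorem 3.2** *For every sufficiently large $n$, there are a problem with $n$ variables and a central starting pair with the following property. Every sequence of entropy steps with $\eta=1$ whose iterates satisfy (12) needs $\Omega(n/\ln n)$ steps to halve the gap.*

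**Proof.** Let $d$ be the largest integer with $720\,d\,4^d\le n$, so that $4^d=\Omega(n/\ln n)$. Use (5)–(6) with $|I|=n-2d$, $q=1$ and $h=h'=2$. The gap is then $(2+\xi)(2+\zeta)+x_J^Ts_J$. Start at the central pair with gap $6$, and let step $N$ be the first to bring the gap to $3$ or less.

By (12) we have $0\le\delta\le2$, so $g_j:=r_j/w_j$ lies in $[-3,2]$. Every step has $\alpha<1$. By (3), the whole polygonal path through the iterates satisfies

$$x_J^Ts_J\le 2d\cdot4\cdot\frac{6\exp(2)}n\le\frac{4^{-d}}2.$$

The number $\sqrt{(2+\xi)(2+\zeta)}-2$ lies between $\xi$ and $\zeta$. So, for large $n$, Lemma 2.2 shows that $\xi>0.4$ when the gap is $6$ and $\xi<0$ when the gap is $3$.

Whenever $\xi$ passes a rung $t$, Definition 2.1 gives $(x^t_J)^Ts_J\le x_J^Ts_J$. By (7), this forces

- $s_d^+\le\beta/4$ if $\omega_{d-1}(t)=2^{-d}$;
- $s_d^-\le\beta/4$ if $\omega_{d-1}(t)=-2^{-d}$.

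Now $s_d^++s_d^-=\beta$ by (5), and the sign of $\omega_{d-1}(t)$ reverses when $t$ moves by $2\beta$. Hence the total variation of $s_d^+$ along the path is at least $(\beta/2)(0.2/\beta-2)\ge1/20$.

Let $j$ be the index of $s_d^+$, and let $z_k$ be the value of $\alpha\,ds_j/s_j$ in step $k$. Since $s_j\le\beta$, we have

$$\sum_{k=1}^N|z_k|\ge\frac1{20\beta}.$$

On the other hand, in step $k$,

$$\frac{w_j(\alpha)}{w_j}=(1+z_k)(1+\alpha g_j-z_k)\le1+7\alpha-\frac{z_k^2}2.$$

This gives both $z_k^2/2\le8$ and $z_k^2/2\le7\alpha+\ln(w_j/w_j(\alpha))$. The first $N-1$ step lengths sum to at most $\ln2$. By (12), $\ln w_j$ falls by at most $1+\ln2$ over those steps. Using the first bound for step $N$ and the second for the others, we get $\sum_kz_k^2\le30$.

The Cauchy–Schwarz inequality now yields $N\ge1/(12000\beta^2)=\Omega(n/\ln n)$. □

## 4 Effects of the Parametrization on Polynomiality

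Let $f:(0,\infty)\to\mathbb R$ have a positive continuous derivative. We assume that for some constant $M$,

$$f'(t')\le Mf'(t)\qquad\text{whenever }\ 1/2\le t'/t\le2. \tag{13}$$

This holds whenever $tf''(t)/f'(t)$ is bounded. Constants in this section may depend on $f$.

For a *target* $\nu>0$, we write the central path equations as $f(w_j/\nu)=f(1)$. Newton's method then gives (1) with

$$r_j=\nu R(w_j/\nu),\qquad R(t):=\frac{f(1)-f(t)}{f'(t)}.$$

We call a step along such a direction an *$f$-step*. This scale-invariant form is the usual one today. For the powers and the logarithm, which are the examples in [18], it gives the same directions as the form $f(w_j)=f(\nu)$ used there.

The relevant quantity is the right-hand side in the symmetric scaling:

$$\frac{r_j}{\sqrt{w_j}}=\sqrt\nu\,p(w_j/\nu),\qquad p(t):=\frac{f(1)-f(t)}{\sqrt t\,f'(t)}.$$

Our criterion asks whether some target pushes on the smallest product about as hard as on all the others.

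> **Condition (S).** For every $T\ge1$ there is a $t\in(0,\,1/(2T)]$ such that $p(t')\le2p(t)$ for all $t'\in[t,Tt]$.

**Lemma 4.1** *There is a constant $C\ge1$ such that, for all $t\notin(1/2,2)$,*

*(a) $|p(t)|\ge\sqrt t/(2M)$;*

*(b) $|p(t')|\le C|p(t)|$ whenever $1/20\le t'/t\le20$.*

**Proof.** Integrate $f'$ over $[t,2t]$ if $t\le1/2$, and over $[t/2,t]$ if $t\ge2$. This gives $|f(1)-f(t)|\ge tf'(t)/(2M)$, which is (a).

On $[t/20,20t]$, the function $f'$ stays within a factor $M^5$ of $f'(t)$. Hence

$$|f(t')-f(t)|\le20M^5tf'(t)\le40M^6|f(1)-f(t)|,$$

and (b) follows. □

If (S) fails, it fails at a geometric rate.

**Lemma 4.2** *Suppose (S) fails. Then there is a constant $C_0\ge1$ with the following property. For every integer $\ell\ge1$, every $t\in(0,1)$ and every $u\ge t$, some $t'\in[u,C_0^\ell u]$ has $|p(t')|\ge2^\ell p(t)$.*

**Proof.** Let $T$ be a value for which (S) fails, and put $t_0:=t$. As long as $t_i\le1/(2T)$, choose $t_{i+1}\in[t_i,Tt_i]$ with $p(t_{i+1})>2p(t_i)$. Since $p(t)>0$ and $p$ is bounded on $[t,1]$, the sequence ends, at a point of $(1/(2T),1)$. In particular $p(t)\le P$, where $P$ is the maximum of $p$ on $[1/(2T),1]$.

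If $u\le1/(2T^{\ell+1})$, let $t_i$ be the first term that is at least $u$. Then $t_i\le Tu$, so the sequence continues for at least $\ell$ more terms. We take $t':=t_{i+\ell}\le T^{\ell+1}u$.

Otherwise take $t':=\max\{u,\ 2,\ (2^{\ell+1}MP)^2\}$. Lemma 4.1(a) gives $|p(t')|\ge2^\ell P$, and $t'/u$ is at most exponential in $\ell$. □

For the lower bounds, take integers $h_1,\dots,h_K\ge2$. Form the direct sum of $K$ problems (5)–(6), where the $k$th has $|I|=1$, $q=1$ and $h=h'=h_k$. Write $\pi_k$ for the product at the $k$th port. We start at the strictly feasible pair with $\pi_k=h_k^2$ for all $k$ and all other products equal to $\beta^2/(32d)$.

Since $(h_k+\xi)(h_k+\zeta)=h_k^2$ at this pair, zero lies between $\xi$ and $\zeta$ on each ladder. Lemma 2.2 gives $|\xi|,|\zeta|<3\beta\le1/20$, so (8) holds. At every trapped pair we then have $|\xi|,|\zeta|\le1/10$. Consequently

$$0.9\,h_k^2\le\pi_k\le1.11\,h_k^2,\qquad |r_j|\le3\sigma\sqrt{w_j}\quad\text{at each port } j. \tag{14}$$

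In particular, a trapped pair retains more than half of the initial gap. So if (9) holds with $\theta=\beta$ at all trapped pairs, then halving the gap takes more than $2^d/240$ steps.

**Theorem 4.1** *Let $f'$ be positive and continuous and satisfy (13).*

*(a) Suppose (S) holds. For every problem, every strictly feasible starting pair with ratio $\tau$, and every $\epsilon\in(0,1)$, the gap can be reduced to $\epsilon$ times its initial value in*

$$O\big(n\ln(2\tau)+\sqrt n\ln(1/\epsilon)\big)$$

*$f$-steps.*

*(b) Suppose (S) fails. For every $d\ge7$ there is a problem with $O(d^2)$ variables and rational data of size polynomial in $d$, together with a strictly feasible starting pair with $\ln\tau=O(d)$, such that halving the gap takes more than $2^d/240$ $f$-steps. This holds for all choices of targets and step lengths.*

*Thus $f$-steps admit a bound polynomial in $n$, $\ln\tau$ and $\ln(1/\epsilon)$ if and only if (S) holds.*

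**Proof.** (a) We proceed in three phases. In each, the estimates keep all products positive along the whole step, so the steps are strictly feasible.

*Phase 1: reducing the ratio to a constant.* Let $\tau_0$ be the initial ratio and $\tau$ the current one. Take $t$ from (S) with $T=\tau_0$, and put

$$\kappa:=2,\qquad \lambda:=\frac1{Cn\kappa^2}.$$

While $\sqrt\tau\ge8C\kappa$, use the target $\nu:=w_{\min}/t$ and the step length defined by

$$\alpha\sqrt\nu\,p(t)=\lambda\sqrt{w_{\min}}.$$

As long as $\tau\le\tau_0$, we have $0<p(w_j/\nu)\le\kappa p(t)$ for all $j$. With (2), this gives

$$0<\alpha r_j\le\kappa\lambda\sqrt{w_jw_{\min}},\qquad \alpha^2|dx_jds_j|\le\frac{\lambda}{2C}\,w_{\min}.$$

If $w_j\le2w_{\min}$, then Lemma 4.1(b) also gives $\alpha r_j\ge\lambda w_{\min}/C$. Hence, for every $j$,

$$\left(1+\frac\lambda{2C}\right)w_{\min}\le w_j(\alpha)\le\left(1+\frac{2\kappa\lambda}{\sqrt\tau}\right)w_{\max}\le\left(1+\frac{\lambda}{4C}\right)w_{\max}.$$

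Each step therefore divides $\tau$ by at least $1+\lambda/(8C)$. After $O(n\ln(2\tau_0))$ steps we have $\tau\le\tau_1:=(16C)^2$. Since $1+\lambda/(4C)\le(1+\lambda/(8C))^2$, the value $w_{\max}$ has grown by a factor of at most $\tau_0^2$.

*Phase 2: centering.* The function $R(t)/(1-t)$ extends to a positive continuous function with value $1$ at $t=1$. Choose $C_1$ so that it lies in $[1/C_1,C_1]$ on $[1/\tau_1,2]$. Choose $\beta_0\in(0,1/8]$ so that it lies in $[3/4,5/4]$ when $|t-1|\le\beta_0$.

Fix $\nu$ at the present value of $w_{\max}$, and let $\Delta:=\|w/\nu-e\|_\infty$. Then $\Delta\le1-1/\tau_1$. For $\alpha\le1/C_1$, (2) gives

$$\Delta(\alpha)\le(1-\alpha/C_1)\Delta+\tfrac12\alpha^2C_1^2\tau_1n\Delta^2.$$

Take $\alpha:=\min\{1/C_1,\ 1/(C_1^3\tau_1n\Delta)\}$. Then $\Delta$ falls by at least $\alpha\Delta/(2C_1)$, which is $\Omega(1/n)$ while $\Delta\ge\beta_0/\sqrt n$. After $O(n)$ steps we have $\|w/\nu-e\|_2\le\beta_0$.

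*Phase 3: following the path.* This is the standard short-step argument. If $\|w/\nu-e\|_2\le\beta_0$, then (2) gives, for $\alpha\in[0,1]$,

$$\|w(\alpha)/\nu-e\|_2\le(1-\alpha)\beta_0+\alpha\beta_0/4+\alpha^2\beta_0^2.$$

A full step brings this norm to at most $\beta_0/2$. Dividing $\nu$ by $1+\beta_0/(4\sqrt n)$ then leaves it at most $\beta_0$.

The gap is at most $2n\nu$ throughout this phase. At its start, $n\nu$ is at most $\tau_0^3$ times the initial gap. So $O(\sqrt n\ln(2\tau_0/\epsilon))$ steps suffice.

(b) Let $\ell$ be the least integer with $2^\ell\ge3C\sqrt{2d}/\beta$. Use the direct sum above with

$$h_k:=2^k,\qquad K:=3+\lceil\ell\log_4C_0\rceil.$$

Then $\ell$ and $K$ are $O(d)$. So $n=K(2d+1)=O(d^2)$ and $\ln\tau=O(d)$.

Consider a trapped pair, any target $\nu$, and a ladder index $j$. If $w_j\ge\nu$, then $r_j\le0$ and (9) is trivial. Otherwise apply Lemma 4.2 with $t=w_j/\nu$ and $u=4/\nu$ to obtain $t'$. Choose $k$ with $4^k\le\nu t'<4^{k+1}$, so that $1\le k\le K-2$.

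By (14), both $\pi_k/\nu$ and $\pi_{k+2}/\nu$ are within a factor $20$ of $t'$, and their ratio exceeds $4$. So one of them, say $\pi/\nu$, lies outside $(1/2,2)$. Lemma 4.1(b) and (14) give

$$\frac{r_j}{\sqrt{w_j}}\le2^{-\ell}\sqrt\nu\,|p(t')|\le2^{-\ell}C\sqrt\nu\,|p(\pi/\nu)|\le3C2^{-\ell}\sigma\le\frac{\beta\sigma}{\sqrt{2d}}.$$

This is (9) with $\theta=\beta$. □

For the power $f(t)=t^a/a$ we have

$$p(t)=\frac{t^{1/2-a}-t^{1/2}}{a}.$$

If $a\ge1/2$, this function is decreasing, so (S) holds.

For $a<1/2$ we prove a stronger lower bound, which also covers the variable parametrizations suggested in [18]. Consider the right-hand sides

$$r_j=\lambda_1w_j+\lambda_2w_j^{1-a}\quad(a\ne0),\qquad r_j=\lambda_1w_j+\lambda_2w_j\ln w_j\quad(a=0), \tag{15}$$

where $\lambda_1$ and $\lambda_2$ are arbitrary real numbers. They include all Newton directions for $t^a/a$ and for $\ln t$, and all entropy directions. They also include the primal-dual affine-scaling direction [13] and, for $a=-1$, the directions of Jansen, Roos and Terlaky [7] and Nazareth [15].

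**Theorem 4.2** *Fix $a_0\in[0,1/2)$ and put $\gamma:=1/2-a_0$. For every sufficiently large $d$ there are a problem with $4d+2$ variables and a strictly feasible starting pair with $\ln\tau=O(d)$, such that halving the gap takes more than*

$$\frac{2^d}{240}\ \ge\ \frac{\tau^\gamma}{(\ln\tau)^3}$$

*steps of the form (15). This holds even if $a\le a_0$, $\lambda_1$, $\lambda_2$ and the step length are chosen freely at every step.*

**Proof.** Use the direct sum with $K=2$ and

$$h_1:=\left\lceil\beta\,(d^2/\beta)^{1/(2\gamma)}\right\rceil,\qquad h_2:=2h_1.$$

Then $\tau=128\,d\,h_1^2/\beta^2$. Hence $d\le\ln\tau=O(d)$ and $\tau^\gamma=O(d^{5/2}2^d)$. This gives the displayed inequality for large $d$.

Write $r_j=w_jg(w_j)$, so that $g'(u)$ is a constant multiple of $u^{-a-1}$. Consider a trapped pair and a ladder index $j$, and put $\Lambda:=\pi_1/w_j$. Then

$$g(w_j)=g(\pi_1)+Q\,\big(g(\pi_1)-g(\pi_2)\big),\qquad Q:=\frac{\int_{1/\Lambda}^1u^{-a-1}\,du}{\int_1^{\pi_2/\pi_1}u^{-a-1}\,du}.$$

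For every $a\le a_0$, the numerator of $Q$ is at most $\Lambda^{a_0}\ln\Lambda$. The denominator is at least $\int_1^3u^{-3/2}du>1/2$. By (14), both $|g(\pi_1)|$ and $|g(\pi_2)|$ are at most $3\sigma/\sqrt{\pi_1}$. Also $\Lambda\ge h_1^2/\beta^2\ge(d^2/\beta)^{1/\gamma}$. Therefore

$$\frac{r_j}{\sqrt{w_j}}\le15\,\sigma\,\Lambda^{-\gamma}\ln\Lambda.$$

The right-hand side is decreasing in $\Lambda$ on this range, so it is $O(\sigma\beta/d)$. For large $d$ it is at most $\sigma\beta/\sqrt{2d}$, which is (9) with $\theta=\beta$. □

Together, Theorems 4.1 and 4.2 show that a power satisfies (S) if and only if $a\ge1/2$, and that the logarithm does not.

We end with the limits of these results. The lower bounds of this section use badly centered starting pairs. This cannot be avoided when targets and step lengths are free, because Phases 2 and 3 do not use (S). The bounds also depend on the target being central, and methods with weighted targets [8] are not subject to them. Theorem 3.1 uses an exact line search in its first iteration, so it does not cover rules that always move a fixed fraction of the way to the boundary. Finally, we do not know whether the exponent $\gamma$ in Theorem 4.2 is the best possible.
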